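# Joint Data and Semantics Lossy Compression with Arbitrarily Many Tasks: Nonasymptotic Converse Bounds and Redundancy Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint data and semantics lossy compression when one description must serve an arbitrary family of semantic tasks under a joint excess-distortion criterion. The source is memoryless and finite, distortions are bounded, and every distortion level exceeds its minimum by a fixed, sufficiently small margin. Let $m$ be the size of the semantic alphabet and $\rho\ge2$ the rank of the joint distribution matrix of semantics and data. We determine the exponent of the worst-case redundancy $\log M^\star-kR$ at blocklength $k$ for every such source. If $\rho<m$, the worst case over $r$ tasks has exact order $\min\{\sqrt{k\log r},k^{(\rho+1)/(\rho+3)}\}$ for large $k$ and $r$. If $\rho=m\ge4$, the worst case over all families has exact order $k^{(m-1)/(m+1)}$. In the remaining cases the redundancy is $O(\sqrt k)$ up to a logarithmic factor, which we bound but do not determine for $\rho=m=3$. The polynomial orders are attained by the requirement to match a suitable reference channel on every task. For $\rho<m$ we find the order of the cost of this requirement, up to $O(\sqrt k)$, for every reference channel with bounded information density. For erased fair coin flips, the redundancy is $O(\sqrt k)$ for tasks about the coin and can be of order $k^{2/3}$ for tasks about the coin and the data together.

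## I. Introduction

A compressed description is often stored once and then used for many purposes. In joint data and semantics lossy compression (JDSLC) [1]–[3], an encoder observes data $X^k$, and its message is used to recover both the data and a hidden semantic sequence $S^k$. For one data constraint and one semantic constraint, Yang, Shi, Shao and Yuan [2], [3] showed under regularity conditions that

$$\log M^\star=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+O(\log k).$$

Thus a blocklength of order $\delta^{-2}$ brings the rate within $\delta$ of the rate-distortion function $R$. Moreover, the fact that the semantics is hidden changes only the coefficient of $\sqrt k$.

Both conclusions concern a single semantic task, known when the code is designed. A reusable description has to meet many constraints. They must hold simultaneously if the task may be selected after the source is realized. We ask how fast the rate-distortion function can then be approached, and find that both conclusions can fail.

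Let $m=|\mathcal S|$ and $\rho=\operatorname{rank}P_{SX}\ge2$. Consider bounded distortions whose levels exceed their minima by a fixed small margin. The largest value of $\log M^\star-kR$ over all task families behaves as follows.

| Source | Worst-case redundancy |
|---|---|
| $\rho<m$ | $\Theta(k^{(\rho+1)/(\rho+3)})$ |
| $\rho=m\ge4$ | $\Theta(k^{(m-1)/(m+1)})$ |
| $\rho=m=3$ | $O(\sqrt{k\log^3k})$, and $\Omega(\sqrt{k\log k})$ if $H(S\mid X)>0$ |
| $\rho=m=2$ | $O(\sqrt k)$ |

In the first two cases the required blocklength is of order $\delta^{-(\rho+3)/2}$ and $\delta^{-(m+1)/2}$, respectively. When $H(S|X)>0$, the $\sqrt k$ law holds for all families if and only if the semantics is binary.

### A. Related Works and Discussions

The dispersion of lossy compression was found in [4], [5], and that of noisy lossy compression in [6]. Tan [7] recently determined the third-order term for a single observable constraint. For a fixed finite number of hidden constraints, Li and Li [8, Theorem 19] give a second-order achievability bound. In all these results the redundancy is $O(\sqrt k)$.

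First-order coding theorems for classes of distortion measures are due to Dembo and Weissman [9] and Raginsky [10]. First-order results for task families also appear in [11], [12]. In [13] the distortion measure is arbitrary, but it is revealed to the encoder. We know of no earlier determination of the speed of convergence when the number of constraints is unrestricted.

Comparing two observations on all decision problems is Blackwell's idea [14]. Our codes round posteriors to a grid by a mean-preserving spread, as in channel upgrading [15], and use the adaptive partitions of Birman and Solomyak [16]. Serving many losses at once is also the aim of omniprediction [17], and similar trade-offs between discretization and noise occur in calibration [18].

Our converse starts by conditioning on a success event, as in [19], [20], and uses hypercubes of tasks in the manner of Assouad [21]. The ternary lower bound is modeled on two-dimensional optimal matching [22], [23].

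### B. Contributions and Organization

- We give nonasymptotic converse bounds that hold when each task has its own unrestricted decoder (Theorems 1 and 2).
- We give achievability bounds that are uniform over all task families with a given margin. No differentiability or uniqueness assumption is needed (Theorem 3).
- We bound the cost of matching a reference channel on every task (Theorem 4), and deduce the table above together with the dependence on the number of tasks when $\rho<m$ (Theorem 5).

The exponents have the following informal explanation. Describing the semantic posterior to accuracy $h$ costs $kh^2$ nats and creates $N=h^{-(\rho-1)}$ cells. The source fluctuates separately in each cell, and some task is aligned with all these fluctuations. If $\rho=m$, convexity limits the resulting excess distortion to $h\sqrt{kN}$. If $\rho<m$, it can be $\sqrt{kN}$. Balancing either quantity with $kh^2$ gives the first two rows of the table.

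Section II sets up the problem. Sections III and IV contain the converse bounds and the asymptotic results. Section V treats erased fair coin flips, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. JDSLC with a Family of Tasks

The pairs $(S_i,X_i)$ are i.i.d. with law $P_{SX}$ on a finite set $\mathcal S\times\mathcal A$, and both marginals are strictly positive. Put $m=|\mathcal S|$, $\rho=\operatorname{rank}[P_{SX}(s,x)]$ and $n=\rho-1$. We assume $\rho\ge2$, which means that $S$ and $X$ are dependent. We fix $\epsilon\in(0,1)$, use natural logarithms, and write $\pi[f]=\sum_x\pi(x)f(x)$.

A *semantic task* $t$ consists of a compact metric reconstruction alphabet $\mathcal Z_t$, a continuous distortion measure $\mathsf d_t:\mathcal S\times\mathcal Z_t\to[0,1]$, and a level $d_t$. The *data task*, indexed by $0$, has $\mathcal A$ in place of $\mathcal S$. A *family* $\mathcal T$ consists of a data task and any set of semantic tasks. The excess distortion of a word $z_t^k$ is

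$$\mathrm{ex}_t=\sum_{i=1}^k\mathsf d_t(S_i,z_{t,i})-kd_t,$$

with $X_i$ in place of $S_i$ when $t=0$.

**Definition 1.** A $(k,M,\mathcal T,\epsilon)$ code consists of an encoder $\mathcal A^k\to\{1,\dots,M\}$ and, for each $t\in\mathcal T$, a decoder $\{1,\dots,M\}\to\mathcal Z_t^k$, such that $\mathbb P[\sup_t\mathrm{ex}_t>0]\le\epsilon$. The least such $M$ is $M^\star(k,\mathcal T,\epsilon)$.

The setting of [2] has one semantic task. To allow many data tasks, or tasks that involve both variables, replace $S$ by the pair $(S,X)$. Then $\rho=|\mathcal A|$, and $\rho<m$ exactly when $H(S|X)>0$.

Let $\bar{\mathsf d}_t(x,z)=\mathbb E[\mathsf d_t(S,z)|X=x]$ and $\bar{\mathsf d}_0=\mathsf d_0$. The Bayes risk at a distribution $\pi$ on $\mathcal A$ is the continuous concave function

$$\psi_t(\pi)=\min_z\pi[\bar{\mathsf d}_t(\cdot,z)].$$

Put $d_{t,\min}=\mathbb E\psi_t(\delta_X)$, where $\delta_x$ is a point mass. **All families are assumed to have margin $\eta\in(0,1)$**, meaning that $d_t\ge d_{t,\min}+\eta$ for all $t$.

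Positive constants $c,C$ may change from line to line. They depend only on $P_{SX}$, $\epsilon$, $\eta$ and, when one is present, the reference of Section II-C. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Rate-Distortion Function and Tilted Information

A *representation* is a random distribution $\Pi$ on $\mathcal A$ with $\mathbb E\Pi=P_X$. It is coupled to the source by $\mathbb P[X=x|\Pi]=\Pi(x)$ and the Markov chain $S-X-\Pi$. Equivalently, $\Pi$ is the posterior of $X$ given the output of a test channel. With $I(\Pi)=\mathbb ED(\Pi\|P_X)=I(X;\Pi)$, define

$$R(\mathcal T)=\inf\{I(\Pi):\ \mathbb E\psi_t(\Pi)\le d_t\ \text{ for all }t\in\mathcal T\}.$$

For one semantic task this is the rate-distortion function of [1], [2]. The *redundancy* is

$$\Gamma_k(\mathcal T)=\log M^\star(k,\mathcal T,\epsilon)-kR(\mathcal T).$$

The function $f$ below plays the role of the tilted information.

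**Property 1.** Let $H_\eta=H(X)/\eta$.

(i) $R(\mathcal T)$ is attained by a representation with $\Pi\ge e^{-H_\eta}P_X$ almost surely.

(ii) For every $R'<R(\mathcal T)$ there are $f:\mathcal A\to[0,H_\eta]$ and finitely many $\lambda_t\ge0$ with $\sum_t\lambda_t\le H_\eta$ such that, for all $\pi$,

$$D(\pi\|P_X)-\pi[f]+P_X[f]+\sum_t\lambda_t(\psi_t(\pi)-d_t)\ge R'.\tag{1}$$

*Proof.* See Appendix A. ∎

The affine hull $\mathcal H$ of the vectors $P_{S|X=x}$ has dimension $n$. Fix $\Theta:\mathcal S\to[\frac14,\frac34]^n$ such that $p\mapsto\sum_sp(s)\Theta(s)$ maps $\mathcal H$ bijectively onto $\mathbb R^n$. Let $\theta\mapsto p_\theta$ be the inverse map. Put

$$T(x)=\mathbb E[\Theta(S)|X=x],\qquad\theta(\pi)=\pi[T],\qquad\Omega=\operatorname{conv}T(\mathcal A).$$

Thus $\theta(\pi)$ is a coordinate for the semantic posterior. For a semantic task,

$$\psi_t(\pi)=-\phi_t(\theta(\pi)),\qquad\phi_t(\theta)=\max_z\Big\{-\sum_sp_\theta(s)\mathsf d_t(s,z)\Big\}.\tag{2}$$

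The functions $\phi_t$ are convex and $C$-Lipschitz on $\mathbb R^n$, and $|\phi_t|\le1$ on $\Omega$.

### C. Reference Channels

A *reference* is a representation $\Pi^\circ$ such that $\Pi^\circ\ge\kappa P_X$ for some $\kappa>0$, and the law $\nu$ of $\theta(\Pi^\circ)$ is not a point mass. It corresponds to a channel with bounded information density whose output is not independent of $S$. The support $K$ of $\nu$ is a compact subset of $\operatorname{int}\Omega$.

The *reference family* $\mathcal T_\nu$ contains every semantic task, identified with its compact set of loss vectors in $[0,1]^{\mathcal S}$, at the level

$$d_t=\max\{\mathbb E\psi_t(\Pi^\circ),\ d_{t,\min}+\eta\}.$$

On each task, the code must do as well as the reference or come within $\eta$ of the uncompressed data. Keeping only the tasks with finite $\mathcal Z_t$ would not change $M^\star$: approximate a compact set by finite subsets and take a convergent subsequence of decoders.

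For $f:\mathcal A\to\mathbb R$ and $\theta\in\Omega$, let

$$J(\theta)=\min\{D(\pi\|P_X)-\pi[f]:\ \theta(\pi)=\theta\}.$$

We use the following standard facts about exponential families. The function $J$ is convex and continuous on $\Omega$. For $\theta\in\operatorname{int}\Omega$, the minimizer has the form $\pi_\theta\propto P_Xe^{f+\langle\beta,T\rangle}$ and depends smoothly on $(f,\theta)$. For such $\theta$, and $\theta(\pi)=\theta$,

$$D(\pi\|P_X)-\pi[f]=J(\theta)+D(\pi\|\pi_\theta),\qquad\nabla^2J(\theta)=\operatorname{Cov}_{\pi_\theta}(T)^{-1}\succeq\tfrac{16}{n}\mathrm{Id}.\tag{3}$$

**Proposition 1.** For every reference there is an $f$ such that $\Pi^\star=\pi_\theta$, with $\theta\sim\nu$, is a representation. There is also an $\eta_0>0$ such that, if $\eta\le\eta_0$ and the data task satisfies $\mathbb E\psi_0(\Pi^\star)\le d_0$, then $\Pi^\star$ is optimal and

$$R(\mathcal T_\nu)=\int J\,d\nu+P_X[f].\tag{4}$$

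If $\rho=|\mathcal A|$, then $\Pi^\star$ has the law of $\Pi^\circ$, so $R(\mathcal T_\nu)=I(\Pi^\circ)$.

*Proof.* See Appendix A. ∎

Whenever $\mathcal T_\nu$ appears, we fix this $f$ and assume these conditions on $\eta$ and the data task. The vacuous data task $\mathsf d_0=0$, $d_0=1$ always qualifies.

## III. Nonasymptotic Converse Bounds

The first bound extracts from a code a single message that nearly satisfies all the constraints at once.

**Theorem 1 (Converse).** Suppose that a $(k,M,\mathcal T,\epsilon)$ code exists, and let $f:\mathcal A\to\mathbb R$. There are a distribution $\bar P$ on $\mathcal A^k$ and fixed words $z_t^k$, $t\in\mathcal T$, such that

$$D(\bar P\|P_X^k)-\bar{\mathbb E}\sum_{i=1}^k\big(f(X_i)-P_X[f]\big)\le\log\frac{2M}{1-\epsilon}+2\sqrt{\frac{k\operatorname{Var}f(X)}{1-\epsilon}},\tag{5}$$

$$\bar{\mathbb E}\sup_t\mathrm{ex}_t\le\sqrt{\frac{k}{1-\epsilon}}.\tag{6}$$

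Here $\bar{\mathbb E}$ denotes expectation under $\bar P\,P_{S|X}^k$.

*Proof.* Let $F=\sup_t\mathrm{ex}_t$ for the given code, and put $\bar\epsilon=1-\epsilon$. Given $X^k$, the reconstructions are fixed and the $S_i$ are independent. Changing one $S_i$ changes $F$ by at most $1$. The Efron–Stein inequality [24, Corollary 3.2] gives $\operatorname{Var}[F|X^k]\le k/4$.

By Chebyshev's inequality, each of the events

$$F<\mathbb E[F|X^k]-\sqrt{k/\bar\epsilon},\qquad\sum_i\big(f(X_i)-P_X[f]\big)<-2\sqrt{k\operatorname{Var}f(X)/\bar\epsilon}$$

has probability at most $\bar\epsilon/4$. Also $\mathbb P[F\le0]\ge\bar\epsilon$. Hence, with probability at least $\bar\epsilon/2$, the sequence $X^k$ avoids the second event and satisfies $\mathbb E[F|X^k]\le\sqrt{k/\bar\epsilon}$.

For some message, the sequences of this kind that are mapped to it form a set $A$ with $P_X^k(A)\ge\bar\epsilon/(2M)$. Take $\bar P=P_X^k(\cdot|A)$ and the reconstructions of that message. Since $D(\bar P\|P_X^k)=-\log P_X^k(A)$, both claims follow. ∎

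**Corollary 1.** Every family satisfies $\Gamma_k(\mathcal T)\ge-C\sqrt k$.

*Proof.* Use the $f$ of Property 1(ii), and let $\bar\pi_i$ be the marginals of $\bar P$. We have $\sum_iD(\bar\pi_i\|P_X)\le D(\bar P\|P_X^k)$ and $\sum_i\psi_t(\bar\pi_i)-kd_t\le\bar{\mathbb E}\,\mathrm{ex}_t$. Sum (1) over the $\bar\pi_i$, apply (5) and (6), and let $R'\uparrow R(\mathcal T)$. ∎

By a *cube* we mean a half-open dyadic subcube $Q$ of $[0,1)^n$. Its side is $\ell(Q)$, and $aQ$ is its concentric dilate by the factor $a$.

**Theorem 2 (Converse, Reference Families).** For each reference there is $h_0>0$ with the following property. Let $Q_1,\dots,Q_N$ be cubes of sides $h_j\le h_0$ such that the $3Q_j$ are disjoint. Put $k_j=k\nu(Q_j)$.

(i) If $k_jh_j^2\ge1$ for all $j$, then $\Gamma_k(\mathcal T_\nu)\ge cN-C\sqrt k$.

(ii) If $\rho<m$ and $k_jh_j^4\ge1$ for all $j$, then $\Gamma_k(\mathcal T_\nu)\ge c\sum_j\sqrt{k_j}-C\sqrt k$.

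Each bound also holds for a subfamily of $\mathcal T_\nu$ with at most $2^{N+1}+2$ semantic tasks.

*Proof.* See Appendix C. ∎

## IV. Asymptotic Analysis

Let $\nu$ be a probability measure on $\Omega$. Call a cube *heavy* if $k\nu(Q)\ell(Q)^4\ge1$, and define

$$\Psi_k(\nu)=\sum_{Q\text{ heavy}}\ell(Q)^{-2}.$$

The unit cube is heavy, and so is the parent of any heavy cube. No cube of side less than $k^{-1/4}$ is heavy. The maximal non-heavy cubes, called *leaves*, therefore form a finite partition, and each leaf has a heavy parent. It follows that

$$\sqrt k\le\sum_{\text{leaves}}\Big(\sqrt{k\nu(Q)}+k\nu(Q)\ell(Q)^2\Big)\le2\sum_{\text{leaves}}\ell(Q)^{-2}\le C\Psi_k(\nu).\tag{7}$$

At most $\min\{\ell^{-n},k\ell^4\}$ cubes of side $\ell$ are heavy. Summing over dyadic $\ell$ gives

$$\Psi_k(\nu)\le Ck^{(n+2)/(n+4)}=Ck^{(\rho+1)/(\rho+3)}.\tag{8}$$

**Theorem 3 (Achievability).** The following hold for every family $\mathcal T$ and all $k\ge C$.

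(i) If $\Pi\ge cP_X$ is an optimal representation and $\nu$ is the law of $\theta(\Pi)$, then $\Gamma_k(\mathcal T)\le C\Psi_k(\nu)$. In particular, $\Gamma_k(\mathcal T)\le Ck^{(\rho+1)/(\rho+3)}$ always.

(ii) If $\mathcal T$ has $r\ge1$ semantic tasks, then $\Gamma_k(\mathcal T)\le C\sqrt{k\log(2r)}$.

(iii) If $\rho=m$, then $\Gamma_k(\mathcal T)$ is at most $C\sqrt k$ for $m=2$, $C\sqrt{k\log^3k}$ for $m=3$, and $Ck^{(m-1)/(m+1)}$ for $m\ge4$.

*Proof.* See Appendix B. ∎

With Corollary 1, this shows that $R(\mathcal T)$ is the optimal first-order rate for every family.

**Theorem 4 (Matching a Reference on Every Task).** Under the conditions of Proposition 1, the following hold for all large $k$.

(i) If $\rho<m$, then $c\Psi_k(\nu)-C\sqrt k\le\Gamma_k(\mathcal T_\nu)\le C\Psi_k(\nu)$.

(ii) If $\nu$ is not singular with respect to Lebesgue measure, then

$$\Gamma_k(\mathcal T_\nu)\asymp\begin{cases}k^{(\rho+1)/(\rho+3)},&\rho<m,\\ k^{(m-1)/(m+1)},&\rho=m\ge4.\end{cases}$$

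(iii) If $\rho=m=3$, $H(S|X)>0$, and $\nu$ dominates a positive multiple of Lebesgue measure on some disc, then $\Gamma_k(\mathcal T_\nu)\ge c\sqrt{k\log k}$.

*Proof.* Since $K$ is compact, $\Pi^\star\ge cP_X$. The upper bounds therefore follow from Theorem 3.

For (i), examine the heavy cubes of side at most $h_0$ in order of increasing side. Select a cube if its triple is disjoint from the triples of those already selected. A selected cube $Q$ excludes at most $C$ cubes of each side $\ell\ge\ell(Q)$, and these contribute at most $C\ell(Q)^{-2}$ to $\Psi_k$ in total. The selected cubes thus satisfy

$$\sum_j\sqrt{k_j}\ge\sum_jh_j^{-2}\ge c\Psi_k(\nu)-C,$$

and Theorem 2(ii) applies.

For (ii), $\nu$ dominates a positive multiple of Lebesgue measure on a set $E$ of volume $v>0$. For each dyadic $h$, at least $vh^{-n}/2$ cubes of side $h$ meet $E$ in volume at least $vh^n/2$. Keep the largest residue class of these cubes modulo $3h$. We obtain cubes of side $h$ with disjoint triples and

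$$ah^{-n}\le N\le h^{-n},\qquad k_j\ge akh^n,\tag{9}$$

where $a>0$ depends only on $\nu$.

If $\rho<m$, take the least dyadic $h$ with $akh^{n+4}\ge1$ and use Theorem 2(ii). If $\rho=m\ge4$, take the least dyadic $h$ with $akh^{n+2}\ge1$ and use Theorem 2(i). The main terms have orders $k^{(n+2)/(n+4)}$ and $k^{n/(n+2)}$, and both dominate $\sqrt k$.

Part (iii) is proved in Appendix D. ∎

Let $\Gamma_k^\star(r)$ be the supremum of $\Gamma_k(\mathcal T)$ over families with margin $\eta$ and at most $r$ semantic tasks. The value $r=\infty$ imposes no restriction.

**Theorem 5 (Worst-Case Redundancy).** For every source with $\rho\ge2$ there is $\eta_0>0$ such that the following hold for $\eta\le\eta_0$ and all $k\ge C$.

(i) If $\rho<m$, then uniformly over $C\le r\le\infty$,

$$\Gamma_k^\star(r)\asymp\min\big\{\sqrt{k\log r},\ k^{(\rho+1)/(\rho+3)}\big\}.$$

(ii) If $\rho=m\ge4$, then $\Gamma_k^\star(\infty)\asymp k^{(m-1)/(m+1)}$.

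(iii) If $\rho=m=3$, then $\Gamma_k^\star(\infty)\le C\sqrt{k\log^3k}$. If also $H(S|X)>0$, then $\Gamma_k^\star(\infty)\ge c\sqrt{k\log k}$.

(iv) If $m=2$, then $|\Gamma_k(\mathcal T)|\le C\sqrt k$ for every family.

*Proof.* The upper bounds and (iv) follow from Theorem 3 and Corollary 1. Let $\Pi^\circ$ be uniform on a small ball around $P_X$ in the simplex. Theorem 4 then gives the lower bounds in (ii) and (iii).

For (i), use (9) with the least dyadic $h$ such that $akh^{n+4}\ge1$ and $2^{h^{-n}+1}+2\le r$. Then $h^{-n}\asymp\min\{\log r,k^{n/(n+4)}\}$, and $h\le h_0$ for large $k$ and $r$. The subfamily in Theorem 2(ii) has redundancy at least $c\sqrt{kh^{-n}}-C\sqrt k$, which gives the claim. ∎

## V. Case Study: Erased Fair Coin Flips

As in [2], let $S$ be a fair coin and let $X\in\{0,1,e\}$ be its output through an erasure channel, with erasure probability strictly between $0$ and $1$.

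### A. Tasks About the Coin

Here $\rho=m=2$. One data constraint and any family of semantic constraints, with a positive margin, have redundancy $O(\sqrt k)$. This includes families with a continuum of misclassification costs.

### B. Tasks About the Coin and the Data

The pair $(S,X)$ takes four values, so $m=4$ and $\rho=3$. For small margins, the worst-case redundancy with $r$ tasks has order $\min\{\sqrt{k\log r},k^{2/3}\}$.

The reference family now contains every data distortion measure as well, and $R(\mathcal T_\nu)=I(\Pi^\circ)$. Suppose that every ball of radius $u\le1$ centered in $K$ has $\nu$-measure of order $u^D$, where $0<D\le2$. Then $O(\ell^{-D})$ cubes of side $\ell$ meet $K$, and each has mass $O(\ell^D)$. Hence a number of order $\ell^{-D}$ of them have mass of order $\ell^D$, and Theorem 4(i) gives

$$\Gamma_k(\mathcal T_\nu)\asymp\Psi_k(\nu)\asymp k^{(D+2)/(D+4)}.$$

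A posterior uniform on a segment costs $k^{3/5}$, and one uniform on a disc costs $k^{2/3}$. A reference with finitely many outputs costs $O(\sqrt k)$.

### C. Comparison with the Surrogate Problem

Replacing each $\mathsf d_t$ by $\bar{\mathsf d}_t$ gives the surrogate noiseless problem, which has the same rate-distortion function and margin. It has $\rho=m=3$, so its redundancy is $O(\sqrt{k\log^3k})$. With one semantic task, the two problems differ in their dispersions [2, Proposition 1]. With all tasks, their redundancies can differ by a power of $k$.

## VI. Conclusion

We determined the exponent of the worst-case redundancy of JDSLC with arbitrarily many bounded tasks and a small fixed margin. It depends only on the size of the semantic alphabet and the rank of the source. For $\rho<m$ we also found the dependence on the number of tasks and on the reference channel. We did not determine the leading constants, the logarithmic factor for $\rho=m=3$, or the sharp dependence on $r$ for $\rho=m\ge3$.

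## Appendix A. Auxiliary Results

### A. Proof of Property 1

Fix a finite set $F\subset\mathcal T$ and $\delta>0$. For $t\in F$, replace $\mathcal Z_t$ by a finite subset whose loss vectors form a $\delta$-net, and raise the level to $d_t+\delta$. This finite problem has margin $\eta$ and value $R_{F,\delta}\le R(\mathcal T)$.

We use its standard optimality conditions ([25]; cf. [2, Property 1]). There are Lagrange multipliers $\lambda_t\ge0$ and an optimal output law $P_Z$ such that, with

$$f(x)=-\log\sum_zP_Z(z)e^{-\sum_t\lambda_t\bar{\mathsf d}_t(x,z_t)},$$

we have $R_{F,\delta}=P_X[f]-\sum_t\lambda_t(d_t+\delta)$. Moreover, $P_X(x)e^{f(x)-\sum_t\lambda_t\bar{\mathsf d}_t(x,z_t)}$ has total mass at most one for every $z$. It equals the optimal posterior when $P_Z(z)>0$.

Evaluating the Lagrangian at the best deterministic reconstruction from $X$ gives $0\le R_{F,\delta}\le H(X)-\eta\sum_t\lambda_t$. So $\sum_t\lambda_t\le H_\eta$ and $0\le f\le H_\eta$. The optimal posteriors are therefore at least $e^{-H_\eta}P_X$. The mass condition and the log-sum inequality give (1) with $R'=R_{F,\delta}$.

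Let $\bar R=\sup_{F,\delta}R_{F,\delta}$. Consider the laws of representations with $\Pi\ge e^{-H_\eta}P_X$, $I(\Pi)\le\bar R$, and $\mathbb E\psi_t(\Pi)\le d_t+\delta$ for $t\in F$. As $(F,\delta)$ varies, these sets are weakly compact and have the finite intersection property. A common element is feasible for $\mathcal T$. Hence $\bar R=R(\mathcal T)$, and both claims follow. ∎

### B. Scores and the Proof of Proposition 1

The function $\Phi(f)=\int J\,d\nu+P_X[f]$ has gradient $P_X-\int\pi_\theta\,d\nu$. It is unchanged when an affine function of $T$ is added to $f$.

Suppose that $f\ne0$ is orthogonal in $\mathbb R^{\mathcal A}$ to all affine functions of $T$. For a small constant $c$, the vector $\Pi^\circ+cf/|f|$ is a distribution with the same coordinate $\theta$ as $\Pi^\circ$. Using it in the definition of $J$ gives $\Phi(f)\le C-c|f|$. So $\Phi$ attains its maximum. At a maximizer, $\int\pi_\theta\,d\nu=P_X$ and $I(\Pi^\star)=\Phi(f)$.

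We next describe the tasks used in all lower bounds. A *score* $g(s,u)$ with $|g|\le C_0$ defines the task with distortion $(C_0-g)/(2C_0)$. Its *value* is $v_g(\theta)=\max_u\sum_sp_\theta(s)g(s,u)$. For a differentiable convex $\varphi$, put

$$g_\varphi(s,u)=\varphi(u)+\langle\nabla\varphi(u),\Theta(s)-u\rangle.$$

Let $q(\theta)=|\theta|^2$. Let $\mathcal B$ be the set of $b\in C^2(\mathbb R^n)$ with $b(0)=0$, $\nabla b(0)=0$ and $\|\nabla^2b\|\le1$ everywhere. We use three kinds of scores, all bounded by one constant $C_0$.

1. The *base score* is $g_{J-q/n}$ with $u\in K$. By (3), $J-q/n$ is strictly convex. So its value $\phi_\star$ satisfies $\phi_\star+q/n\le J$ on $\Omega$, with equality on $K$.
2. For $b\in\mathcal B$, the score $g_{q+b}$ with $u\in\Omega$ has value $q+b$ on $\Omega$.
3. If $\rho<m$, fix a nonzero $\xi:\mathcal S\to[-1,1]$ with $\mathbb E[\xi(S)|X]=0$. For continuous $w:\Omega\to[-1,1]$, the *betting score* $g_q(s,u)+\xi(s)w(u)$ has value $q$ on $\Omega$.

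For the last two kinds, strong convexity gives

$$\mathbb Ev_g(T(X))-\int v_g\,d\nu\ge\tfrac12\mathbb E|T(X)-\theta(\Pi^\circ)|^2>0.$$

The left side is also positive for the base score. Indeed, $\Pi^\circ$ has full support, so equality in Jensen's inequality would make $\phi_\star$ affine on $\Omega$. But $\phi_\star$ has different gradients at different points of $K$.

Thus, for small $\eta_0$, all these tasks occur in $\mathcal T_\nu$ at the level $\mathbb E\psi_t(\Pi^\circ)$. Any feasible $\Pi$ therefore satisfies

$$I(\Pi)\ge\mathbb EJ(\theta(\Pi))+P_X[f]\ge\mathbb E(\phi_\star+q/n)(\theta(\Pi))+P_X[f]\ge\int J\,d\nu+P_X[f].$$

Since $\Pi^\star$ is feasible, (4) follows. The same argument shows that **every subfamily containing the base score and $g_q$ has the same rate-distortion function**. Finally, $\pi\mapsto\theta(\pi)$ is injective when $\rho=|\mathcal A|$. ∎

### C. Coding and Refining a Representation

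The next lemma is the usual rejection-sampling argument; see, e.g., [26].

**Lemma 1.** Let $(S_i,X_i,\Pi_i)$ be i.i.d. copies of a representation coupled to the source. Suppose that symbolwise reconstructions $z_t(\Pi_i)$ meet all constraints on an event of probability at least $1-\epsilon/2$. Then $\log M^\star\le kI(\Pi)+C\sqrt k$.

*Proof.* Let $\imath=\sum_i\log(\Pi_i(X_i)/P_X(X_i))$. Each summand has second moment at most $C$. So $\mathbb P[e^\imath>L]\le\epsilon/4$ for $\log L=kI(\Pi)+C\sqrt k$.

Draw $M=\lceil L\log(4/\epsilon)\rceil$ independent codewords from $P_\Pi^k$. The encoder accepts each with probability $L^{-1}e^\imath\mathbf 1\{e^\imath\le L\}$ and sends the first accepted index, if there is one. Put $p=\mathbb P[e^\imath\le L|X^k]$. Given $X^k$, and for $p>0$, the accepted word has the subprobability law

$$\frac{1-(1-p/L)^M}{p}\,\mathbf 1\{e^\imath\le L\}\,P_{\Pi^k|X^k}.$$

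The prefactor is at least $1-e^{-M/L}\ge1-\epsilon/4$. The success probability is therefore at least $(1-\epsilon/4)(1-3\epsilon/4)\ge1-\epsilon$. Some realization of the randomness does as well. ∎

Fix a linear map $B:\mathbb R^n\to\mathbb R^{\mathcal A}$ such that $B\zeta$ sums to zero and $(B\zeta)[T]=\zeta$. We use two operations on representations. Both are mean-preserving, so neither increases any $\mathbb E\psi_t$.

**Spreading.** Suppose $\Pi\ge cP_X$. There is $c_0>0$ such that, if $\mathbb E[\zeta|\Pi]=0$ and $|\zeta|\le c_0$, then $\Pi'=\Pi+B\zeta$ is a representation with $\Pi'\ge\Pi/2$. Its coordinate is $\theta(\Pi)+\zeta$. Bounding divergence by $\chi^2$-divergence gives

$$I(\Pi')-I(\Pi)=\mathbb ED(\Pi'\|\Pi)\le C\,\mathbb E|\zeta|^2.\tag{10}$$

**Revealing.** On an event of probability $\alpha$, draw $x\sim\Pi$ and replace $\Pi$ by $\delta_x$. This increases $I$ by at most $\alpha\log|\mathcal A|$. If the event is independent of $\Pi$, the new risk of task $t$ is at most

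$$(1-\alpha)\mathbb E\psi_t(\Pi)+\alpha(d_t-\eta).\tag{11}$$

## Appendix B. Proof of Theorem 3

We modify an optimal representation $\Pi\ge cP_X$, which exists by Property 1, and apply Lemma 1. Semantic task $t$ uses a maximizer $z_t(\theta)$ in (2), and the data task uses a Bayes reconstruction.

Every construction ends by revealing with an independent probability $\alpha$. By (11), each total mean distortion is then at least $k\alpha\eta$ below its threshold. We always take $k\alpha\ge C\sqrt k$, so the data constraint fails with probability at most $\epsilon/8$.

### A. Parts (i) and (ii)

If $\theta(\Pi)$ lies in a leaf of diameter at most $c_0$, spread it to the vertices of that leaf by unbiased rounding. Otherwise reveal. The leaves of the second kind have total mass at most $C/k$. Then reveal with probability $\alpha$. By (7) and (10), $kI$ increases by at most $C(\Psi_k+k\alpha)$.

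The coordinate now takes finitely many values $v$. Let $N(v,s)$ count the indices with coordinate $v$ and $S_i=s$. For all semantic tasks simultaneously, the total distortion differs from its mean by at most

$$\sum_{v,s}|N(v,s)-\mathbb EN(v,s)|.$$

The expectation of this sum is at most

$$\sum_{v,s}\sqrt{\mathbb EN(v,s)}\le C\sqrt k+C\sum_{\text{leaves}}\sqrt{k\nu(Q)}\le C\Psi_k.$$

Take $k\alpha$ to be a large multiple of $\Psi_k$. By (8), $\alpha\le1$ for $k\ge C$. Markov's inequality and Lemma 1 prove (i).

For (ii), only reveal, with $\alpha=C\sqrt{\log(2r)/k}$, and use Hoeffding's inequality and a union bound. If this $\alpha$ exceeds $1$, the claim follows from (i).

### B. Part (iii): Convexity Estimates

For a convex $\phi$ and $\tau>0$, define

$$\mathsf L_\tau\phi(\theta)=\sum_{j=1}^n\big[\phi(\theta+\tau e_j)+\phi(\theta-\tau e_j)-2\phi(\theta)\big]\ge0.$$

Subtract from $\phi$ a supporting affine function at $\theta$, of slope $a$. By convexity, the remainder lies in $[0,\mathsf L_\tau\phi(\theta)]$ on the $\ell^1$-ball of radius $\tau$ about $\theta$. Hence, if $\|v-\theta\|_1\le\tau/2$ and $a'$ is a subgradient at $v$,

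$$\|a'-a\|_\infty\le\frac2\tau\mathsf L_\tau\phi(\theta),\qquad\mathsf L_{\tau/2}\phi(v)\le2n\,\mathsf L_\tau\phi(\theta).\tag{12}$$

For dyadic $\ell\le1/4$, let $\mathcal G_\ell=\ell\mathbb Z^n\cap[0,1)^n$, and let $\lfloor\theta\rfloor_\ell$ be $\theta$ rounded down to $\ell\mathbb Z^n$. Put

$$\omega_{t,\ell}(v)=\ell^{-1}\mathsf L_{2n\ell}\phi_t(v),\qquad v\in\mathcal G_\ell.$$

The Lipschitz bound, and telescoping along coordinate lines, give

$$\omega_{t,\ell}\le C,\qquad\sum_{v\in\mathcal G_\ell}\omega_{t,\ell}(v)\le C\ell^{1-n}.\tag{13}$$

We now use $\rho=m$. Every point mass on $\mathcal S$ lies in $\mathcal H$. So $-\mathsf d_t(s,z_t(v))$ is the value at $\Theta(s)$ of a supporting affine function of $\phi_t$ at $v$. Supporting affine functions at two points agree somewhere on the segment between them. By (12),

$$\max_s\big|\mathsf d_t(s,z_t(v))-\mathsf d_t(s,z_t(\lfloor v\rfloor_{2\ell}))\big|\le C\omega_{t,\ell}(v).\tag{14}$$

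**Lemma 2.** Let $(V_i,S_i)$, $i\le k$, be i.i.d. with any law on $(\mathcal G_\ell\cup\{*\})\times\mathcal S$. Let $N(v,s)$ be their counts, and put $e(v)=\sum_s|N(v,s)-\mathbb EN(v,s)|$. Let $A_\ell$ equal $\ell^{-3/2}$, $\ell^{-2}\log(1/\ell)$ or $\ell^{-n}$ according as $n=1$, $n=2$ or $n\ge3$. If $A_\ell\le k$, then with probability at least $1-\epsilon\ell/4$, all semantic tasks satisfy

$$\sum_{v\in\mathcal G_\ell}\omega_{t,\ell}(v)e(v)\le C\sqrt{kA_\ell}\Big(\ell+\sum_{v\in\mathcal G_\ell}\mathbb P[V=v]\,\omega_{t,\ell}(v)\Big).$$

*Proof.* Bronshtein's theorem [27] states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^n$ have sup-norm $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-n/2})$.

For each dyadic $y\in(\ell,1]$, apply it on $[-n,n+1]^n$ with $\varepsilon=y\ell/(4n)$. The net point nearest to $\phi_t$ determines $\omega=\omega_{t,\ell}$ to within $y$. Thresholding this approximation at $2y$ gives a set $E_y$ with

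$$\{\omega\ge3y\}\subset E_y\subset\{\omega\ge y\}.$$

As $t$ varies, $E_y$ takes at most $\exp\{C(y\ell)^{-n/2}\}$ values. Put $E_\ell=\mathcal G_\ell$ and $\hat\omega=\sum_yy\mathbf 1_{E_y}$, summed over dyadic $y\in[\ell,1]$. Since $\omega\le C$,

$$c\,\omega\le\hat\omega\le\ell+2\omega.\tag{15}$$

Let $\beta=\sqrt{A_\ell/k}\le1$. For a fixed set $E$, write $\sum_{v\in E}e(v)$ as a maximum over $2^{m|E|}$ sign patterns. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\exp\Big\{\beta\sum_{v\in E}e(v)\Big\}\le2^{m|E|}\exp\{\beta^2k\,\mathbb P[V\in E]\}.$$

By a union bound, with probability at least $1-\epsilon\ell/4$, every $y$ and every possible $E_y$ satisfy

$$\sum_{v\in E_y}e(v)\le\beta k\,\mathbb P[V\in E_y]+C\beta^{-1}\big(|E_y|+(y\ell)^{-n/2}\big).$$

Multiply by $y$ and sum. By (13) and (15), $\sum_yy|E_y|\le C\ell^{1-n}\le C\ell A_\ell$. Direct summation gives $\sum_yy(y\ell)^{-n/2}\le C\ell A_\ell$. The claim now follows from (15). ∎

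### C. Part (iii): The Code

Lemma 2 shows that a task fluctuates in proportion to its curvature under the representation actually used. We spread the posterior so that every task gains a proportional amount in mean distortion.

Fix a dyadic $\ell_0\le1/4$ with $9n\ell_0\le c_0$, and a dyadic $h\asymp k^{-1/(n+2)}$. Sums over $\ell$ run over dyadic $\ell\in[h,\ell_0]$. For $k\ge C$, all these scales satisfy $A_\ell\le k$. Let $\gamma_\ell>0$ be weights chosen below, and put $\bar\gamma=1+2n\sum_\ell\gamma_\ell$.

Round $\theta(\Pi)$ without bias to a neighboring point $\theta^{(0)}\in h\mathbb Z^n$, and start a random walk there. At each step the walk stops with probability $1/\bar\gamma$. It makes each of the moves $\pm4n\ell e_j$ with probability $\gamma_\ell/\bar\gamma$. It is aborted as soon as its distance from $\theta^{(0)}$ exceeds $4n\ell_0$.

Let $\theta'$ be its final position. The displacement from $\theta(\Pi)$ has conditional mean zero and norm at most $c_0$, so it defines a spread. For any convex $\phi$,

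$$\mathbb E\phi(\theta')-\mathbb E\phi(\theta^{(0)})=\sum_\ell\gamma_\ell\,\mathbb E\big[\mathsf L_{4n\ell}\phi(\theta');\ \text{not aborted}\big].\tag{16}$$

Indeed, both sides equal $\bar\gamma^{-1}\sum_{j\ge0}\sum_\ell\gamma_\ell\,\mathbb E[\mathsf L_{4n\ell}\phi(\theta^{(j)});\ \text{running at time }j]$.

Taking $\phi=q$ gives $\mathbb E|\theta'-\theta^{(0)}|^2\le C\sum_\ell\gamma_\ell\ell^2$. By Markov's inequality, the probability of aborting obeys a bound of the same form. Reveal if the walk is aborted, and then reveal with independent probability $\alpha$. The final representation $\Pi''$ satisfies

$$I(\Pi'')\le R(\mathcal T)+C\Big(h^2+\sum_\ell\gamma_\ell\ell^2+\alpha\Big).\tag{17}$$

Let $U$ be the event that $\Pi''$ was not revealed, that is, $\Pi''$ is not a point mass. Put $\theta=\theta(\Pi'')$ and $L_{t,\ell}=\mathbb E[\mathsf L_{4n\ell}\phi_t(\theta);U]$. By (11) and (16),

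$$\mathbb E\psi_t(\Pi'')\le d_t-\alpha\eta-\sum_\ell\gamma_\ell L_{t,\ell}.\tag{18}$$

On $U$ we have $\theta\in\mathcal G_h$. Telescope $\mathsf d_t(S,z_t(\theta))$ along $\lfloor\theta\rfloor_h,\lfloor\theta\rfloor_{2h},\dots,\lfloor\theta\rfloor_{2\ell_0}$. The coarsest term and the revealed symbols involve boundedly many counts. With probability at least $1-\epsilon/8$, they contribute a deviation of at most $C\sqrt k$ for all $t$.

For the increment at scale $\ell$, use (14) and Lemma 2, with $V=\lfloor\theta\rfloor_\ell$ on $U$ and $V=*$ otherwise. By (12), $\sum_v\mathbb P[V=v]\omega_{t,\ell}(v)\le2nL_{t,\ell}/\ell$.

Put $w_\ell=\ell\sqrt{kA_\ell}$. With probability at least $1-\epsilon/4$, the total distortion of every semantic task exceeds its mean by at most

$$C_1\Big(\sqrt k+\sum_\ell w_\ell+\sum_\ell w_\ell\ell^{-2}L_{t,\ell}\Big).$$

The constant $C_1$ does not depend on $\alpha$ or the $\gamma_\ell$, because Lemma 2 holds for every law.

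Choose $\gamma_\ell=C_1w_\ell/(k\ell^2)$, and let $k\alpha$ be a large multiple of $\sqrt k+\sum_\ell w_\ell$. By (18), all constraints hold with probability at least $1-\epsilon/2$. Lemma 1 and (17) give

$$\Gamma_k(\mathcal T)\le C\Big(kh^2+\sqrt k+\sum_\ell w_\ell\Big).$$

Here $kh^2\asymp k^{n/(n+2)}$. The sum is $O(\sqrt k)$ for $n=1$, $O(\sqrt{k\log^3k})$ for $n=2$, and $O(k^{n/(n+2)})$ for $n\ge3$. In particular $\alpha\le1$ for $k\ge C$. Since $n=m-1$, this proves (iii). ∎

## Appendix C. Proof of Theorem 2

Consider a code for a subfamily of $\mathcal T_\nu$ containing the base score, $g_q$, and the scores named below. Its rate-distortion function is $R=R(\mathcal T_\nu)$. Put

$$\Delta=\max\{\log M-kR,0\}+\sqrt k.$$

By Corollary 1, $\log M-kR\ge\Delta-C\sqrt k$. It therefore suffices to prove $\Delta\ge cN$ in case (i) and $\Delta\ge c\sum_j\sqrt{k_j}$ in case (ii).

### A. The Structure of a Code with Small Redundancy

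Apply Theorem 1 with the $f$ of Proposition 1. Let $\bar\pi_i$ be the marginals of $\bar P$, and let $\tilde P$ be their product. Extend both measures to $S^k$ by $P_{S|X}^k$, which preserves their divergence. Put

$$\theta_i=\theta(\bar\pi_i),\qquad\zeta_i=\Theta(S_i)-\theta_i,\qquad\Lambda(\phi)=\sum_i\phi(\theta_i)-k\int\phi\,d\nu.$$

The $\zeta_i$ are bounded and have mean zero under both measures.

For a score $g$ with fixed reconstruction $u^k$, define the surplus $G_g=\sum_ig(S_i,u_i)-k\int v_g\,d\nu$. By (6),

$$\bar{\mathbb E}\inf_gG_g\ge-C\sqrt k,\qquad\text{and so}\qquad\Lambda(v_g)\ge\bar{\mathbb E}G_g\ge-C\sqrt k.\tag{19}$$

Let $\varepsilon_i=D(\bar\pi_i\|P_X)-\bar\pi_i[f]-J(\theta_i)\ge0$. By the chain rule, (4) and (5),

$$D(\bar P\|\tilde P)+\sum_i\varepsilon_i+\Lambda(J)\le C\Delta.$$

Also $\Lambda(J)\ge\Lambda(\phi_\star)+\Lambda(q)/n$. Combining these facts with (19) gives

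$$D(\bar P\|\tilde P)\le C\Delta,\qquad\sum_i\varepsilon_i\le C\Delta,\qquad|\Lambda(q)|\le C\Delta.\tag{20}$$

Let $\mathcal B'=-\mathcal B'$ be a finite subset of $\mathcal B$ whose scores belong to the family. For $b\in\mathcal B'$ and $\varphi=q+b$, strong convexity gives

$$g_\varphi(S_i,u_i)\le\varphi(\theta_i)-\tfrac12|u_i-\theta_i|^2+\langle\nabla\varphi(u_i),\zeta_i\rangle.\tag{21}$$

Summing and taking expectations yields $\frac12\sum_i|u_i-\theta_i|^2\le\Lambda(q+b)+C\sqrt k$. Applying this to both $b$ and $-b$, we obtain

$$|\Lambda(b)|\le C\Delta,\qquad\sum_i|u_i-\theta_i|^2\le C\Delta.\tag{22}$$

Thus all these decoders stay close to the common sequence $\theta^k$.

Put $Z_b=\sum_i\langle\nabla\varphi(u_i)-\nabla\varphi(\theta_i),\zeta_i\rangle$. By (22) and Hoeffding's lemma, $\log\tilde{\mathbb E}e^{\lambda Z_b}\le C\lambda^2\Delta$. We use the variational inequality

$$\bar{\mathbb E}W\le D(\bar P\|\tilde P)+\log\tilde{\mathbb E}e^W.\tag{23}$$

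It gives $\bar{\mathbb E}\max_bZ_b\le C\lambda\Delta+\lambda^{-1}\log|\mathcal B'|$ for every $\lambda\ge1$. By (21),

$$-\sum_i\langle\nabla b(\theta_i),\zeta_i\rangle\le C\Delta+2\sum_i\langle\theta_i,\zeta_i\rangle+Z_b-G_{g_\varphi}.$$

Maximize over $b$, take expectations, and use (19) and the symmetry of $\mathcal B'$. For every $\lambda\ge1$,

$$\bar{\mathbb E}\max_{b\in\mathcal B'}\Big|\sum_i\langle\nabla b(\theta_i),\zeta_i\rangle\Big|\le C\lambda\Delta+\frac{\log|\mathcal B'|}{\lambda}.\tag{24}$$

### B. Most Cubes Are Occupied

Choose $h_0$ so small that the triples of all cubes of side at most $h_0$ that meet $K$ lie in one compact set $K'\subset\operatorname{int}\Omega$.

Let $2c_1=\min_{\theta\in K',x}\pi_\theta(x)$. Call an index $i$ *good* if $\bar\pi_i(x)\ge c_1$ for all $x$. By (3), (20) and Pinsker's inequality, at most $C\Delta$ indices with $\theta_i\in K'$ are not good. Let $I_j$ be the set of good indices with $\theta_i\in2Q_j$.

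Choose smooth cutoffs with values in $[0,1]$, whose first and second derivatives are at most $C/h_j$ and $C/h_j^2$, as follows:

- $\tilde\chi_j$ equals $1$ on $Q_j$ and is supported inside $2Q_j$.
- $\chi_j$ equals $1$ on $2Q_j$ and is supported inside $3Q_j$.

Include the $2^N$ scores with $b=c\sum_j\sigma_jh_j^2\tilde\chi_j$, where $\sigma\in\{\pm1\}^N$. By (22), $\sum_jh_j^2|\Lambda(\tilde\chi_j)|\le C\Delta$.

Now $k_j-|I_j|$ is at most $|\Lambda(\tilde\chi_j)|$ plus the number of indices with $\theta_i\in2Q_j$ that are not good. Call $j$ *occupied* if $|I_j|\ge k_j/2$. We conclude that

$$\sum_{j\text{ not occupied}}k_jh_j^2\le C\Delta.\tag{25}$$

### C. Part (i)

Let $o_j$ be the center of $Q_j$. Put

$$b_j(\theta)=c\,h_j\langle\theta-o_j,e_1\rangle\chi_j(\theta),\qquad Y_j=\sum_i\langle\nabla b_j(\theta_i),\zeta_i\rangle.$$

Include the $2^N$ scores with $b=\sum_j\sigma_jb_j$, which lie in $\mathcal B$ for small $c$. By (24),

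$$\bar{\mathbb E}\sum_j|Y_j|\le C\lambda\Delta+N/\lambda.$$

Under $\tilde P$, the $Y_j$ are independent, and each is a sum of independent bounded centered terms. For $i\in I_j$ we have $\nabla b_j(\theta_i)=ch_je_1$. Also $\operatorname{Var}\langle e_1,\zeta_i\rangle\ge c$, since $i$ is good and $\langle e_1,T\rangle$ is not constant.

An occupied $j$ therefore satisfies $\tilde{\mathbb E}Y_j^2\ge ck_jh_j^2\ge c$. Consequently $\tilde{\mathbb E}Y_j^4\le C(\tilde{\mathbb E}Y_j^2)^2$, and the Paley–Zygmund inequality gives $\tilde{\mathbb E}e^{-|Y_j|}\le e^{-c}$.

By (25), at most $C\Delta$ cubes are not occupied. Applying (23) with $W=-\sum_j|Y_j|$ gives

$$\bar{\mathbb E}\sum_j|Y_j|\ge cN-C\Delta.$$

Taking $\lambda$ to be a large constant yields $\Delta\ge cN$.

### D. Part (ii)

Include instead the $2^N$ betting scores with $w_\sigma=\sum_j\sigma_j\chi_j$. Denote their reconstructions by $u_\sigma^k$ and their surpluses by $G_\sigma$. We select one of these tasks at random, in a way slightly correlated with $S^k$.

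Put

$$Y_j=\sum_{i\in I_j}\xi(S_i),\qquad\tau_j=\operatorname{sgn}Y_j-\bar{\mathbb E}[\operatorname{sgn}Y_j|X^k].$$

Fix $\delta\in(0,\frac12]$. Given $(X^k,S^k)$, draw independent signs $\sigma_j$ with means $-\delta\tau_j$.

Given $X^k$, the blocks $(\sigma_j,(S_i)_{i\in I_j})$ and the remaining $S_i$ are independent, and $\sigma$ is uniform. In particular, $\sigma$ is independent of $X^k$. For $i\in I_j$ it follows that

$$\bar{\mathbb E}[\xi(S_i)|\sigma]=-\delta\sigma_j\alpha_i,\qquad\bar{\mathbb E}[\zeta_i|\sigma]=-\delta\sigma_j\beta_i,$$

where $\alpha_i=\bar{\mathbb E}[\tau_j\xi(S_i)]$ and $\beta_i=\bar{\mathbb E}[\tau_j(\Theta(S_i)-T(X_i))]$. For all other $i$, both conditional means vanish.

The variables $\xi(S_i)$ are orthogonal and have second moments at most $1$. The same holds for each coordinate of $\Theta(S_i)-T(X_i)$. Since $\bar{\mathbb E}\tau_j^2\le1$, Bessel's inequality gives the first two bounds in

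$$\sum_{i\in I_j}\alpha_i^2\le1,\qquad\sum_{i\in I_j}|\beta_i|^2\le n,\qquad\sum_{i\in I_j}\alpha_i=\bar{\mathbb E}|Y_j|\ge c\sqrt{|I_j|}.\tag{26}$$

The last bound follows from $\bar{\mathbb E}Y_j^2\ge c|I_j|$, $\bar{\mathbb E}Y_j^4\le3|I_j|^2$ and Hölder's inequality.

Write $u_i=u_{\sigma,i}$ and $a_i=|u_i-\theta_i|$. The score of letter $i$ is

$$q(\theta_i)-a_i^2+2\langle u_i,\zeta_i\rangle+\xi(S_i)w_\sigma(u_i).$$

For $i\in I_j$ we have $|\sigma_jw_\sigma(u_i)-1|\le2(1-\chi_j(u_i))\le Ca_i/h_j$. The conditional mean of this score given $\sigma$ is therefore at most

$$q(\theta_i)-2\delta\sigma_j\langle\theta_i,\beta_i\rangle-\delta\alpha_i+\Big[C\delta a_i\big(|\beta_i|+|\alpha_i|/h_j\big)-a_i^2\Big].$$

Whatever the decoder does, the bracket is at most $C\delta^2(|\beta_i|^2+\alpha_i^2/h_j^2)$. For indices outside all $I_j$, the conditional mean is at most $q(\theta_i)$.

Sum over $i$ and average over the uniform $\sigma$. By (19), (20) and (26),

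$$-C\sqrt k\le\bar{\mathbb E}G_\sigma\le C\Delta-c\delta\sum_j\sqrt{|I_j|}+C\delta^2\sum_jh_j^{-2}.$$

The hypothesis gives $h_j^{-2}\le\sqrt{k_j}\le k_jh_j^2$. Together with (25), this yields

$$(c\delta-C\delta^2)\sum_j\sqrt{k_j}\le C\Delta.$$

A small constant $\delta$ completes the proof. Each part used at most $2^{N+1}+2$ scores. ∎

## Appendix D. Proof of Theorem 4(iii)

Use the notation of Appendix C for the full family $\mathcal T_\nu$, with $n=2$. We must show that $\Delta\ge c\sqrt{k\log k}$, so we may assume $\Delta\le\sqrt{k\log k}$.

Take a dyadic $h\asymp k^{-1/10}$. Let the $Q_j$ be the cubes of side $h$ that lie in the given disc and have lower corner in $3h\mathbb Z^2$. Since $k_jh^2\ge ck^{3/5}$, (25) shows that all of them are occupied for large $k$. Choose the same number of indices, of order $kh^2$, from each $I_j$. Let $I$ be the set of chosen indices.

Put $\zeta_i'=\Theta(S_i)-T(X_i)$. Given $X^k$, these vectors are independent and centered. The map $\Theta$ is injective and $H(S|X)>0$. Hence there is a unit vector $e$ such that

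$$\bar{\mathbb E}\langle a,\zeta_i'\rangle^2\ge c\langle a,e\rangle^2\qquad\text{for all }a\in\mathbb R^2,\ i\in I.\tag{27}$$

Let $\kappa_h$ be a fixed smooth radial probability density on the unit disc, rescaled to radius $h$. For $b\in C^2(\mathbb R^2)$, let $b_h$ be $b*\kappa_h$ minus its first-order Taylor polynomial at $0$. Define

$$F(b)=\sum_{i\in I}\langle\nabla b_h(\theta_i),\zeta_i'\rangle,\qquad\|F\|=\sup\{|F(b)|:\ \|\nabla^2b\|\le1\}.$$

We bound $\bar{\mathbb E}\|F\|$ from above and below.

**Upper bound.** If $\|\nabla^2b\|\le1$, then $b_h\in\mathcal B$. The derivatives of $\nabla b_h$ of order at most four are bounded by $Ch^{-3}$ on $[0,1]^2$.

By the Kolmogorov–Tikhomirov theorem [28], functions on a square whose derivatives up to order four are bounded by $L$ have sup-norm $\varepsilon$-nets of log-cardinality $O(\sqrt{L/\varepsilon})$. So the gradients $\nabla b_h$ have a symmetric $k^{-1/2}$-net, within the class, of log-cardinality at most $Ck^{2/5}$. Inequality (24) gives

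$$\bar{\mathbb E}\sup_{\|\nabla^2b\|\le1}\Big|\sum_i\langle\nabla b_h(\theta_i),\zeta_i\rangle\Big|\le C\Delta.$$

Moreover, $\zeta_i'\mathbf 1\{i\in I\}=\bar{\mathbb E}[\zeta_i|X^k,S_I]-\bar{\mathbb E}[\zeta_i|X^k]$. Jensen's inequality therefore yields $\bar{\mathbb E}\|F\|\le C\Delta$.

**Lower bound.** The functional $F$ depends only on $\nabla^2b$. By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $\mu$ of total variation at most $C\|F\|$ such that $F(b)=\int\langle\nabla^2b,d\mu\rangle$ whenever $\nabla^2b$ vanishes at infinity.

Let $b^y=(\log|\cdot|*\kappa_h)(\cdot-y)$ and $A(y)=F(b^y)$. Up to a constant factor, $A=\sum_{j,l}\mathcal R_j\mathcal R_l(\kappa_h*\mu_{jl})$, where the $\mathcal R_j$ are the Riesz transforms. Each operator $\mathcal R_j\mathcal R_l$ is of weak type $(1,1)$ [29, Chapters II–III]. Hence

$$\lambda\operatorname{Leb}\{y:|A(y)|>\lambda\}\le C\|F\|\qquad\text{for all }\lambda>0.\tag{28}$$

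Explicitly, $A(y)=\sum_{i\in I}\langle a_i,\zeta_i'\rangle$, where

$$a_i=\mathsf K(\theta_i-y)-\mathsf K(-y),\qquad\mathsf K=\nabla(\log|\cdot|*\kappa_h*\kappa_h).$$

We have $|\mathsf K|\le C/h$, and $\mathsf K(x)=x/|x|^2$ for $|x|\ge2h$.

Let $y$ lie in the concentric disc of half the radius, so that $|\mathsf K(-y)|\le C$. A dyadic annulus about $y$ of radius $u\ge h$ contains $O(ku^2)$ chosen points $\theta_i$, and the disc of radius $h$ about $y$ contains $O(kh^2)$. If $Ch\le u\le c$, the part of the annulus within angle $\pi/4$ of the direction $e$ contains at least $cku^2$ chosen points. Summing over annuli, for large $k$,

$$ck\log k\le\sum_{i\in I}\langle a_i,e\rangle^2\le\sum_{i\in I}|a_i|^2\le Ck\log k.$$

By (27) and conditional independence, $\bar{\mathbb E}A(y)^2\ge ck\log k$ and $\bar{\mathbb E}A(y)^4\le C(k\log k)^2$. The Paley–Zygmund inequality and Fubini's theorem give

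$$\bar{\mathbb E}\operatorname{Leb}\{y:|A(y)|>c\sqrt{k\log k}\}\ge c.$$

By (28), $\bar{\mathbb E}\|F\|\ge c\sqrt{k\log k}$. Comparing with the upper bound gives $\Delta\ge c\sqrt{k\log k}$. ∎
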